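\documentclass[10pt,journal]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,array}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Poi}{\operatorname{Poi}}

\title{Optimal Schedule Acquisition with Permanent Reservations: An Iterated-Logarithm Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nodes on a collision channel can form a periodic schedule by permanently keeping the slot of their first success. We determine how fast this rule can work. A known number $n$ of anonymous nodes start together, with a period of $\Gamma_n\ge n$ slots. Let $\rho_n=\Gamma_n/(\Gamma_n-n+1)$, and let $\log^*$ denote the iterated logarithm. For large $n$, the least possible mean acquisition time lies between $\log^*\rho_n-5$ and $7\log^*\rho_n+O(1)$ periods. Without spare slots, the optimum is therefore $\Theta(n\log^*n)$ slots. Earlier analyses give $\Theta(n^2)$ for a fixed access probability of order $1/n$ and $O(n\log n)$ with broadcast feedback. Our protocol needs no listening: each node draws its attempt times in advance and follows them until its first acknowledgment. Its collisions evaluate circuits and sorting networks that direct the remaining nodes to empty slots. The lower bound holds even when every node has unlimited memory and learns whether each slot was idle, successful, or a collision. In particular, the rule cannot combine linear acquisition time with utilization tending to one. The construction is asymptotic and has large constants.
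\end{abstract}

\section{Introduction}

A simple way to build a collision-free schedule without a coordinator is to let success decide. Each of $n$ nodes contends until one of its packets is acknowledged. It then transmits every $\Gamma_n$ slots and never gives up that position, called its \emph{phase}. We refer to this rule as \emph{permanent reservation}. The designer chooses the period and the behavior of contending nodes. We ask for the shortest acquisition time that any such behavior can achieve.

The question comes from Dester's analysis of role-protected threshold slotted ALOHA (RP-TSA) \cite{Dester2026}, in which contenders attempt independently with probability about $c/n$. Its mean acquisition time depends strongly on the \emph{slack} $s_n=\Gamma_n-n$. It has order $n^2$ at fixed slack, $n^2\log s_n/s_n$ at diverging sublinear slack, and $n\log n$ at linear slack. Since the final utilization is $n/\Gamma_n$, these laws trade capacity for speed. They do not show how much of that tradeoff is forced by permanent reservation itself.

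Other protocols follow the same rule. They include the persistent endpoint of learning MAC \cite{Fang2013} and musical chairs for multiplayer bandits \cite{Rosenski2016}, both of which make one random attempt per period. Self-adaptive threshold ALOHA (SATA) \cite{Topbas2026} also follows it when all nodes start in contention. SATA tracks the number of contenders through broadcast feedback and acquires a zero-slack schedule in $O(n\log n)$ expected slots. This is the best earlier zero-slack bound for the rule that we know. General converses for anonymous symmetry breaking \cite{Zhang2026} address error exponents at a fixed population.

Write $\log^*x$ for the number of times the logarithm must be applied to $x$ to reach a value at most one, and put
\begin{equation}
 \rho_n=\frac{\Gamma_n}{s_n+1}.
 \label{eq:rho}
\end{equation}
For anonymous nodes that know $n$, start together, and reserve permanently, we prove the following as $n\to\infty$.

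\begin{itemize}
\item Mean acquisition takes at least $\log^*\rho_n-5$ periods, even with idle/success/collision feedback in every slot and no limit on memory or attempts.
\item Attempt patterns drawn before the first slot achieve $7\log^*\rho_n+O(1)$ periods, using only each node's first acknowledgment (ACK). The optimum is thus $\Theta(n\log^*n)$ slots at zero slack and $\Theta(n)$ at linear slack.
\item Independent attempts with a common probability need $\Omega(n\log n)$ slots at zero slack, however that probability is adapted.
\end{itemize}

Iterated-logarithm bounds are familiar from parallel hashing and load balancing \cite{Gil1991,Lenzen2011}. The lower bound of Lenzen and Wattenhofer \cite{Lenzen2011} needs a message budget and bins without common labels. Here attempts are free and phases have common labels, so the obstruction is different. Our construction borrows exponentially growing scales from that literature and hierarchical repair from fault-tolerant computation \cite{Gacs1986}. Preselected attempt patterns are classical in conflict resolution \cite{Komlos1985}. Circuits have been simulated on shared channels by devices that listen \cite{Chang2019}. In our circuits, a contender receives no information before it leaves contention.

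The results concern optimal growth rates. The construction uses more local state than RP-TSA and is not proposed for networks of practical size.

\section{Network Model and Protocols}
\label{sec:model}

\subsection{Channel and reservation rule}

We use the channel and ordinary startup of \cite{Dester2026}. There are $n\ge2$ saturated nodes, all contending at slot $t=0$. They know $n$ and $\Gamma_n\ge n$, count slots from this common start, and have no identifiers. The outcome $Y_t$ of slot $t$ is \emph{idle}, \emph{success}, or \emph{collision} when zero, one, or several nodes transmit, respectively. A successful transmitter receives a reliable ACK.

A contender that succeeds in slot $t$ becomes \emph{scheduled}. From then on it transmits exactly in slots $t+\Gamma_n,t+2\Gamma_n,\ldots$, whatever their outcomes. The phase $t\bmod\Gamma_n$ is then \emph{reserved}, and any contender attempting there fails. Other phases are \emph{empty}. A slot in an empty phase is an \emph{opportunity}.

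\subsection{Listening protocols and pattern protocols}

Each node independently draws a \emph{seed}, containing all its private randomness, from a common law $\mu$. A \emph{listening protocol} specifies measurable sets of seeds
\[
 A_t=A_t(Y_0,\ldots,Y_{t-1}).
\]
A contender attempts in slot $t$ exactly when its seed lies in $A_t$. Its earlier actions are functions of its seed and the outcomes, so this definition allows arbitrary memory. The lower bound also covers shared randomness, by conditioning on it.

A \emph{pattern protocol} is the special case in which no $A_t$ depends on the outcomes. A seed then determines a set of attempt times, its \emph{pattern}, which the node follows until its first ACK. RP-TSA is the pattern protocol that includes each slot independently with a fixed probability. Under this startup, SATA is a listening protocol.

\subsection{Acquisition time and Poisson populations}

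The acquisition time $\tau_n$ is the number of slots until every node is scheduled. Always $\tau_n\ge n$. Frame $k\ge1$ consists of slots $(k-1)\Gamma_n,\ldots,k\Gamma_n-1$. Let $H_k$ count the empty phases after $k$ frames. Frame $k+1$ has exactly $H_k$ opportunities, and $\tau_n>k\Gamma_n$ exactly when $H_k\ge s_n+1$.

The \emph{Poisson network} runs the same protocol with a $\Poi(n)$ number of nodes. Disjoint sets of seeds then contain independent Poisson populations. Conditioning on a total of $n$ recovers the actual network, and
\begin{equation}
 \Pp\{\Poi(n)=n\}\ge\frac1{e\sqrt n}.
 \label{eq:depoisson}
\end{equation}
Logarithms are natural unless a base is shown. In proofs we drop the subscript from $\Gamma_n$, $s_n$, and $\rho_n$. Note that $1<\rho\le n$ and
\begin{equation}
 \Gamma/\sqrt\rho=\sqrt{\Gamma(s+1)}\ge\max\{\sqrt n,\,s+1\}.
 \label{eq:floor}
\end{equation}
Table~\ref{tab:compare} compares the acquisition scales.

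\begin{table*}[t]
\centering
\caption{Mean acquisition time in slots with permanent reservations and simultaneous startup, for fixed $0<\alpha<1$ and $\theta>0$.}
\label{tab:compare}
\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}lllll@{}}
\toprule
Protocol & Feedback & $s_n=0$ & $s_n=\lfloor n^\alpha\rfloor$ & $s_n\sim\theta n$\\
\midrule
RP-TSA \cite{Dester2026} & Own ACK & $\Theta(n^2)$ & $\Theta(n^{2-\alpha}\log n)$ & $\Theta(n\log n)$\\
SATA \cite{Topbas2026} & All successes & $O(n\log n)$ & -- & --\\
Construction (Theorem~\ref{thm:upper}) & Own ACK & $O(n\log^*n)$ & $O(n\log^*n)$ & $O(n)$\\
Every listening protocol & All outcomes & $\Omega(n\log^*n)$ & $\Omega(n\log^*n)$ & $\Omega(n)$\\
\bottomrule
\end{tabular}
\end{table*}

\section{Exact Properties of the Reservation Process}
\label{sec:exact}

\subsection{Contenders hidden by collisions}

Let $V_t$ be the set of seeds that lie outside $A_u$ for every noncollision slot $u<t$. Put
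\[
 U_t=V_t\cap A_t,\qquad \nu_t=n\mu(U_t).
\]
The history $Y_0,\ldots,Y_{t-1}$ determines these objects. It also determines which phases are empty.

\begin{lemma}[Hidden contenders]
\label{lem:hidden}
Under any listening protocol, a node is contending before slot $t$ exactly when its seed lies in $V_t$. In the Poisson network,
\[
 \Pp\{Y_t=\mathrm{collision}\mid Y_0,\ldots,Y_{t-1}\}
 \ge\Pp\{\Poi(\nu_t)\ge2\}.
\]
\end{lemma}

\begin{IEEEproof}
An attempting contender becomes scheduled exactly when the slot is not a collision. This proves the first claim.

Fix a history of positive probability, and let $\mathcal E$ be the event that it occurs. Along this history, $A_0,\ldots,A_t$ partition the seeds into finitely many cells. The cell populations are independent and determine whether $\mathcal E$ occurs. Adding a node with seed in $V_t$ preserves $\mathcal E$, because before time $t$ that node attempts only in slots that are already collisions.

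Let $\mathcal F$ be the event that at least two nodes have seeds in the fixed set $U_t$. Given the cell populations outside $V_t$, both $\mathcal E$ and $\mathcal F$ are increasing in those inside. Moreover, $\mathcal F$ is independent of those outside. By Harris's inequality, increasing events in finitely many independent real variables are nonnegatively correlated \cite{Harris1960,Esary1967}. Hence $\Pp\{\mathcal F\mid\mathcal E\}\ge\Pp\{\mathcal F\}$. On $\mathcal E\cap\mathcal F$, slot $t$ is a collision.
\end{IEEEproof}

\subsection{Computing with preselected attempts}

A \emph{class} is a set of seeds fixed in advance. A class \emph{attempts} in a slot if that slot belongs to the pattern of each of its seeds. Only its contending members act on this instruction. A class with at most one contender is a \emph{bit}, whose value is its number of contenders. A bit of value one is a \emph{token}. A phase is \emph{fresh} if no pattern has used it so far.

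The next three operations are deterministic. Their classes are disjoint, and no other node attempts in their phases while they run. Only the order of those phases matters, so any sufficiently large set of fresh phases can be used.

\begin{lemma}[Leaving one contender]
\label{lem:elect}
Suppose classes $C_1,\ldots,C_M$ contain at least two contenders in total. An operation using two frames and $M$ fresh phases leaves at least one of them contending. It leaves exactly one if every $C_i$ is a bit.
\end{lemma}

\begin{IEEEproof}
In phase $j$, all $C_i$ with $i>j$ attempt during the first frame, and $C_j$ attempts during the second. If the highest class with a contender has several, they always attempt together and all remain contending.

Otherwise, let $i_1>i_2$ be the two highest indices of classes with contenders. In the first frame, the phases before $i_2$ have collisions, the contender in $C_{i_1}$ reserves phase $i_2$, and later phases are idle. In the second frame, $C_{i_2}$ meets this reservation and fails. Every other contender that is alone in its class succeeds.
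\end{IEEEproof}

When one contender remains, the union of the classes is a token. Its node does not know that it was selected, but it is the only node that will carry out later instructions for that class.

\begin{lemma}[Circuits in two frames]
\label{lem:circuit}
Consider a Boolean circuit of fan-in two and size $g$, counting inputs and outputs. Suppose its inputs are given as bits. With $O(g)$ further tokens and $O(g)$ fresh phases, two frames turn designated distinct tokens into bits equal to its outputs.
\end{lemma}

\begin{IEEEproof}
Let bits $a,b$ and a new token $z$ attempt in a fresh phase. If $a=b=0$, then $z$ succeeds. Otherwise there is a collision. Thus $z$ takes the value $a\vee b$, while $a$ and $b$ are unchanged. With one input, this operation makes a copy.

To compute $a\wedge b$, copy both inputs and let the copies attempt together in a third phase. A lone contender succeeds, so each copy ends with value $a\wedge b$.

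To negate a circuit input $a$, copy it in the first frame. The phase used becomes reserved exactly when $a=0$. Another token attempts there in the second frame and therefore takes the value $1-a$. Place these phases before all others.

By De Morgan's laws, the outputs can be computed from the inputs and their negations with $O(g)$ AND and OR gates. Evaluate these gates in topological order during the second frame, and copy the outputs to the designated tokens.
\end{IEEEproof}

A circuit may leave some of its own phases empty. Zero slack also requires an operation that fills every phase it uses.

\begin{lemma}[Sorting without empty phases]
\label{lem:sort}
Given $L\ge2$ bits, there is a two-frame operation using $O(L\log^2L)$ further tokens and fresh phases that reserves all these phases. The contenders it leaves belong to a fixed list of $L$ bits with nonincreasing values. The listed bits have their final values after the first frame and do not attempt in the second.
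\end{lemma}

\begin{IEEEproof}
To compare bits $a,b$, take new tokens $x,y,z$ and three phases $P_1<P_2<P_3$. Prescribe the following attempts.
\[
\begin{array}{l|ccc}
 &P_1&P_2&P_3\\ \hline
\text{first frame}&a,b,x&a,b&a,b,y\\
\text{second frame}&z&a,z&b
\end{array}
\]
If $a+b=0$, the three phases go to $x,z,y$, respectively. If $a+b=1$, they go to $z$, the contending input, and $y$. If $a+b=2$, they go to $z,a,b$. In each case all three phases are reserved and no contender remains in $a,b,z$. The bits $x$ and $y$ hold the maximum and minimum of the original inputs.

These outputs are correct immediately after $P_3$ in the first frame and make no further attempt in this comparator. They can therefore enter later comparators during the same frame. Batcher's network sorts $L$ inputs with $O(L\log^2L)$ comparators \cite{Batcher1968}. Lay out its comparators in order. Each bit enters at most one comparator as an input, so the second-frame attempts work as above.
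\end{IEEEproof}

\section{Optimal Acquisition Laws}
\label{sec:laws}

\subsection{A lower bound with full channel feedback}

\begin{theorem}[Iterated-logarithm lower bound]
\label{thm:lower}
For every $n\ge2$ and $\Gamma_n\ge n$, every listening protocol with permanent reservations satisfies
\begin{equation}
 \Pp\{\tau_n\le\Gamma_n(\log^*\rho_n-4)\}\le6ne^{-\sqrt n}.
 \label{eq:lower}
\end{equation}
In particular, $\E\tau_n\ge\Gamma_n(\log^*\rho_n-5)$ once $n$ exceeds an absolute constant.
\end{theorem}

Every opportunity faces one of two obstacles. If $\nu_t$ is not very small, Lemma~\ref{lem:hidden} forces a definite chance of collision. If $\nu_t$ is very small, success requires the protocol to have located a seed very precisely. The first $k$ frames have at most $3^{k\Gamma_n}$ histories, which limits how many seeds can be located in this way. Appendix~\ref{app:lower} shows that the reciprocal density of empty phases can consequently grow by only about one exponentiation per frame.

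\subsection{A matching construction without listening}

\begin{theorem}[Acquisition by preselected patterns]
\label{thm:upper}
There are absolute constants $C$ and $n_0$ with the following property. For every $n\ge n_0$ and $\Gamma_n\ge n$, some pattern protocol with permanent reservations satisfies
\begin{gather}
 \Pp\{\tau_n>\Gamma_n(7\log^*\rho_n+C)\}\le n^{-4},
 \label{eq:upper-tail}\\
 \E\tau_n\le\Gamma_n(7\log^*\rho_n+C).
 \label{eq:upper-mean}
\end{gather}
\end{theorem}

Appendix~\ref{app:upper} builds the protocol from \emph{modules}. A module usually fills its $B$ phases, and it supplies about $B^{0.8}$ tokens with a much smaller failure probability. Many copies run side by side. Their tokens find the rare copies with empty phases and repair them under the control of a circuit. A sorting network then lines up the remaining contenders for the remaining phases. These steps take seven frames and produce a module whose size is exponential in a power of $B$.

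Suppose $\Gamma_n/n$ is bounded. The two theorems and $\tau_n\ge n$ give
\begin{equation}
 \inf\E\tau_n=\Theta\!\left(n\log^*\frac{\Gamma_n}{s_n+1}\right),
 \label{eq:law}
\end{equation}
whether the infimum is over pattern protocols or listening protocols. Listening therefore improves the optimum by at most a constant factor. Mean acquisition in $O(n)$ slots is possible exactly when $\liminf s_n/n>0$, that is, when utilization stays away from one for large $n$.

The value of slack also changes. For RP-TSA, $\sqrt n$ spare phases reduce the mean by a factor of order $\sqrt n/\log n$ \cite{Dester2026}. By \eqref{eq:law}, even $n/\log n$ spare phases improve the optimum by at most a constant factor.

\subsection{What independent attempts cannot achieve}

Tuning the access probability cannot reproduce Theorem~\ref{thm:upper}.

\begin{proposition}[Adaptive ALOHA]
\label{prop:aloha}
Suppose reservations are permanent and, given the entire past, the contenders in each slot attempt independently with a common probability. This probability may depend on the past. Then, as $n\to\infty$,
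\[
 \Pp\{\tau_n\le\Gamma_n\lfloor\log_{16}\rho_n\rfloor\}\to0.
\]
\end{proposition}

\begin{IEEEproof}
With $m\ge2$ contenders, an opportunity succeeds with probability at most $(1-1/m)^{m-1}\le1/2$. At most one reservation is made with $m=1$. Given $H_k=h\ge12$, binomial domination and Hoeffding's inequality yield
\[
 H_{k+1}\ge h/3-1\ge h/4
\]
except with probability $e^{-h/18}$. For $K=\lfloor\log_{16}\rho\rfloor$, \eqref{eq:floor} gives $\Gamma4^{-K}\ge\max\{\sqrt n,s+1\}$. Hence, for large $n$, $H_K\ge s+1$ except with probability $Ke^{-\sqrt n/18}$.
\end{IEEEproof}

Thus SATA has the optimal zero-slack order among these ALOHA schemes, while correlated attempts achieve a smaller order with less feedback.

\section{Conclusion}

For anonymous nodes that know $n$ and start together, permanent reservation has an optimal zero-slack acquisition time of $\Theta(n\log^*n)$. The quadratic law of RP-TSA comes from its contention rule. The iterated logarithm survives even full channel feedback, and it disappears only when a fixed fraction of the period is left unused. The lower bound does not apply to nodes that may leave the phase of their first success. When $\rho_n\to\infty$, our bounds place the coefficient of $\Gamma_n\log^*\rho_n$ between one and seven. Closing this gap, and beating $n\log n$ at moderate populations, are natural next steps.

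\appendices

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

Work in the Poisson network. Define $x_0=1$ and $x_{k+1}=\exp(20x_k^2)$, so that $x_k\ge k+1$. We claim that
\begin{equation}
 \Pp\left\{H_k\ge\frac\Gamma{x_k},\ H_{k+1}<\frac\Gamma{x_{k+1}}\right\}
 \le2e^{-\Gamma/x_{k+1}}.
 \label{eq:step}
\end{equation}
Write $x=x_k$ and $\eta=e^{-7x^2}$. Call an opportunity $t$ in frame $k+1$ \emph{light} if $\nu_t<\eta$, and \emph{heavy} otherwise.

For a fixed history through frame $k+1$, let $W$ be the union of $U_t$ over its light opportunities. Then $n\mu(W)\le\Gamma\eta$. We use $\Pp\{\Poi(\lambda)\ge a\}\le(e\lambda/a)^a$ for $a\ge\lambda$, together with $2ex\le e^{2x^2}$. The unconditional probability that this fixed set contains at least $\Gamma/(2x)$ nodes is at most
\[
 (2ex\eta)^{\Gamma/(2x)}\le e^{-5x\Gamma/2}.
\]
There are at most $3^{(k+1)\Gamma}\le3^{x\Gamma}$ histories. Distinct light successes use distinct nodes in the set $W$ of the realized history. By a union bound, fewer than $\Gamma/(2x)$ light opportunities succeed, except with probability $e^{-\Gamma}$.

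The past determines whether a slot is a heavy opportunity. By Lemma~\ref{lem:hidden}, each heavy opportunity has conditional collision probability at least
\[
 e^{-\eta}\eta^2/2\ge q:=\eta^2/6.
\]
Consider the first $r=\lceil\Gamma/(4x)\rceil$ of them. If there are fewer, complete the list with independent Bernoulli$(q)$ trials. The resulting collision count stochastically dominates a binomial variable with parameters $r$ and $q$. It is therefore at least $rq/2$ except with probability $e^{-rq/8}$. Since $192x\le e^{6x^2}$,
\[
 \frac{rq}8\ge\frac{\Gamma e^{-14x^2}}{192x}\ge\frac\Gamma{x_{k+1}}.
\]

Exclude these two exceptional events and suppose $H_k\ge\Gamma/x$. If there are at least $r$ heavy opportunities, their collisions leave at least $\Gamma/x_{k+1}$ phases empty. Otherwise there are more than $3\Gamma/(4x)$ light opportunities, of which at least $\Gamma/(4x)\ge\Gamma/x_{k+1}$ fail. This proves \eqref{eq:step}.

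Let $K$ be the largest index with $x_K\le\sqrt\rho$. Then $K\le\sqrt n$. Since $H_0=\Gamma$, summing \eqref{eq:step} and using \eqref{eq:floor} gives $H_K\ge s+1$ except with probability $2\sqrt n\,e^{-\sqrt n}$. By \eqref{eq:depoisson}, the actual network satisfies
\[
 \Pp\{\tau_n\le K\Gamma\}\le6ne^{-\sqrt n}.
\]
Finally, $z_k=60x_k^2$ obeys $z_{k+1}\le e^{z_k}$, and $\log^*z_0=3$. Since $\rho<x_{K+1}^2\le z_{K+1}$, we have $\log^*\rho\le K+4$. This proves \eqref{eq:lower}. The mean bound follows because $6ne^{-\sqrt n}\log^*n\to0$.

\section{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}

A \emph{design} specifies finitely many independent Poisson populations, each with a mean and a law of seeds and patterns. A seed also records its population. If the means sum to $n$, the design is the Poisson network of a pattern protocol: each node chooses its population with probability proportional to the mean. Every random choice below is part of the seed.

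We use one elementary operation repeatedly. In a \emph{sweep} with integer parameter $m$, each participant attempts independently with probability $1/m$ in each of $\ell$ fresh phases of one frame. Suppose there are at most $m$ contending participants. Each remaining one succeeds in the next phase with probability at least $1/(em)$. Hence
\begin{equation}
 \Pp\{\text{some participant remains}\}\le me^{-\ell/(em)}.
 \label{eq:sweep}
\end{equation}

\subsection{Reliable tokens}

Applying Lemma~\ref{lem:elect} to random labels produces a token with polynomially small error, because labels may coincide. We need exponentially small error.

\begin{lemma}[Token generator]
\label{lem:generator}
For every sufficiently large integer $w$, there is a six-frame design with at most $w^9$ phases and mean population at most $w^9$ in which a designated output class ends as a token with probability at least $1-e^{-w}$.
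\end{lemma}

\begin{IEEEproof}
A \emph{helper} is a population of mean $2w$ whose nodes choose uniform labels from $\{1,\ldots,w^5\}$. In frames 1--2, apply Lemma~\ref{lem:elect} to its label classes. The helper retains a contender except with probability $(1+2w)e^{-2w}$. The expected number of pairs with equal labels is $2w^{-3}$, so it is a token with probability $1-O(w^{-3})$.

A \emph{filter} has $6w^2$ independent helpers, one further phase for each helper, and a \emph{candidate} population of mean one. Each candidate selects each helper index independently with probability $1/w$. In frame 3, helper $r$ attempts in phase $r$, together with the candidates that did not select $r$. In frame 4, the candidates that selected $r$ attempt there.

Call an index \emph{private} to a candidate if only that candidate selected it. Suppose every helper retains a contender, there are at least two candidates, and each has a private index. No candidate succeeds in frame 3, since a helper attempts in every phase. The phase of a private index stays empty in that frame, because another candidate collides with its helper. Every candidate therefore succeeds in frame 4, at its private phase or earlier.

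With at most $w$ candidates, a given one lacks a private index with probability at most
\[
 \left(1-\frac1{ew}\right)^{6w^2}\le e^{-2w}.
\]
There are more than $w$ candidates with probability at most $1/w!$. Thus the candidate class ends as a bit except with probability $O(w^3e^{-2w})$.

Now suppose there is exactly one candidate and all helpers are tokens. The helpers reserve every phase selected by that candidate during frame 3. The candidate therefore remains contending after frame 4. This event has probability $e^{-1}(1-O(1/w))\ge1/3$.

Run $6w$ independent filters on disjoint phases. Fewer than two of their candidate classes end as tokens with probability at most
\[
 (1+3w)(2/3)^{6w}\le(1+3w)e^{-2w}.
\]
In frames 5--6, apply Lemma~\ref{lem:elect} to these classes, and take their union as the output. The total failure probability is $O(w^4e^{-2w})\le e^{-w}$. The design has $O(w^8)$ phases and mean population $O(w^4)$.
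\end{IEEEproof}

\subsection{Modules}

For an integer $B$, define
\begin{gather*}
 w(B)=\lceil B^{0.01}\rceil,\qquad T(B)=\lceil B^{0.8}\rceil,\\
 \Lambda(B)=B+T(B)+B^{0.6}.
\end{gather*}
A \emph{module} of size $B$ and duration $K\ge6$ is a design confined to $B$ phases and frames $1,\ldots,K$. It has mean population $\Lambda(B)$ and $T(B)$ disjoint output classes. After frame $K$, it must have two properties:
\begin{itemize}
\item[(i)] Each output class is a token except with probability $e^{-w(B)}$.
\item[(ii)] The module is \emph{full}, meaning that all its phases are reserved, except with probability $B^{-3}$.
\end{itemize}

There is a constant $B_0$ such that every size $B\ge B_0$ admits a module of some finite duration. To see this, run $T(B)$ generators with parameter $w(B)$. They need $O(B^{0.89})$ phases and mean population. Add a population that is silent in frames 1--6 to bring the mean to $\Lambda(B)$. From frame 7, every node outside the output classes attempts independently with probability $1/2$ in each of the $B$ phases.

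Except with probability
\[
 T(B)e^{-w(B)}+e^{-B^{1.2}/(2\Lambda(B))}\le B^{-3}/2,
\]
all outputs are tokens and the population is at least $B+T(B)$. On that event, a contender remains outside the outputs as long as a phase is empty. The module then becomes full almost surely. Stopping after a sufficiently large deterministic number of frames gives (ii). We use this slow construction only for bounded $B$.

\subsection{Assembly in seven frames}

The next lemma serves both to enlarge a module and to finish the zero-slack schedule.

\begin{lemma}[Assembly]
\label{lem:assembly}
Let $N$ be sufficiently large. Suppose a module of size $B=\lceil(\log N)^{101}\rceil$ and duration $K$ exists. Let $(T',\Lambda')$ be either $(T(N),\Lambda(N))$ or $(0,N)$. Then there is a design on $N$ phases with duration $K+7$, mean population $\Lambda'$, and $T'$ disjoint output classes, such that:
\begin{itemize}
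\item[(a)] Each output class ends as a token except with probability $e^{-w(N)}$.
\item[(b)] With probability at least $1-N^{-5}$, either the population is below $N+T'$ or all $N$ phases end reserved.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
Write $w,T,\Lambda$ for $w(B),T(B),\Lambda(B)$. Since $w\ge(\log N)^{1.01}$, the quantity $e^{-w}$ is smaller than every fixed power of $1/N$ for large $N$. Let $J$ be the largest multiple of $B^2$ with $J\Lambda\le N-N^{0.9}$. Then
\begin{equation}
 N-J\Lambda\le2N^{0.9},\qquad J\sim N/B,\qquad N^{0.9}=o(J).
 \label{eq:J}
\end{equation}

\emph{Frames $1$ to $K$.}
Run $J$ independent copies of the module on disjoint phases, divided into \emph{groups} of $B^2$ copies. On other phases, run $T'$ generators with parameter $w(N)$. These need $O(N^{0.89})$ phases and mean population. Their outputs are the outputs of the new design and never attempt after frame 6, which proves (a). Add an initially silent population to bring the total mean to $\Lambda'$.

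Consider the following events:
\begin{itemize}
\item All $JT$ copy outputs and all $T'$ generator outputs are tokens.
\item Each group has at most $w$ copies that are not full.
\item The total population is at most $N+N^{0.9}$.
\end{itemize}
The first fails with probability at most $JTe^{-w}+T'e^{-w(N)}$. By independence, the second fails in a given group with probability at most $(B^2\cdot B^{-3})^{w+1}$. The third fails with probability $e^{-\Omega(N^{0.8})}$. Hence all three hold with probability $1-o(N^{-5})$, and we assume them from now on. Every token used below is a previously unused copy output.

\emph{Frame $K+1$: clear and inspect.}
The full copies contain at least $JB-wJ/B$ scheduled nodes. By \eqref{eq:J}, the number of contenders outside all output classes is at most
\begin{align*}
 &N+N^{0.9}-JB-JT+wJ/B\\
 &\qquad\le JB^{0.6}+3N^{0.9}+wJ/B\le m:=\lceil2JB^{0.6}\rceil.
\end{align*}
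Sweep these nodes through $3mw$ fresh phases. By \eqref{eq:sweep}, all become scheduled except with probability $me^{-w}=o(N^{-5})$. Assume that they do. The rest of the argument is deterministic.

In the same frame, assign one token, called a \emph{scout}, to each copy. It attempts in every phase of that copy. It remains contending exactly when the copy was full after frame $K$.

\emph{Frames $K+2$ and $K+3$: select repair teams.}
Fix a group and index its copies by $\{0,\ldots,B-1\}^2$. Let $S$ contain the copies whose scouts succeeded, so $|S|\le w$. Define
\[
 f_i(u,v)=u+iv,\qquad 1\le i\le w^2.
\]
Two distinct copies have equal $f_i$ values for at most one $i$. Since $\binom w2<w^2$, some $f_i$ is injective on $S$. Let $i^\star$ be the least such index.

For each $i$ and each $0\le r<2w^2B$, set aside a \emph{team} $(i,r)$ of $B$ tokens. Use Lemma~\ref{lem:circuit}, with the scouts as inputs, to leave a team contending exactly when $i=i^\star$. Testing whether at most one of $d$ bits is zero takes $O(d)$ gates. Applying this test to each nonempty fiber checks injectivity of one $f_i$ with $O(B^2)$ gates. Including its outputs, the circuit has size $O(w^4B^2)$. All groups together use $O(w^4J)$ tokens and fresh phases.

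\emph{Frame $K+4$: repair.}
The $j$th member of team $(i,r)$ attempts in the $j$th phase of every copy in its group with $f_i=r$. Only teams with $i=i^\star$ are contending. Each copy is visited by exactly one of them, and each of them visits at most one copy in $S$. Attempts in the other copies meet reserved phases and fail. Every empty phase of a copy therefore receives exactly one attempt, so all copies become full.

\emph{Frame $K+5$: fill the work phases.}
Assign a new token to each phase used by the $T'$ generators, the sweep, or the circuits. It attempts only in that phase. This takes
\[
 O(N^{0.89}+mw+w^4J)=O(JB^{0.61})
\]
tokens. Every phase used so far is now reserved.

\emph{Frames $K+6$ and $K+7$: sort and assign.}
Apply Lemma~\ref{lem:sort} to the $L=O(JB^{0.61})$ copy outputs used so far, each of which is a bit. Since $\log L\le\log N\le B^{0.01}$, this needs $O(JB^{0.63})$ further tokens and fresh phases. The total demand for tokens, and for phases outside the copies, is thus $O(JB^{0.63})$. Both supplies suffice, because
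\[
 N-JB\ge JT\ge JB^{0.8}.
\]

Let $h$ be the number of phases not yet allotted. Form a list consisting of the unused tokens followed by the sorted bits. The number $h$ and the list of classes are fixed in advance. After frame $K+6$, the entries of value one form an initial segment of the list. In frame $K+7$, entry $j$ attempts in the $j$th unallotted phase, whenever both exist.

Outside this list, exactly $N-h$ nodes end scheduled and exactly $T'$ remain contending. If the population is at least $N+T'$, the list therefore has at least $h$ contenders after frame $K+6$. They fill the last $h$ phases, proving (b).
\end{IEEEproof}

With $(T',\Lambda')=(T(N),\Lambda(N))$, the population is below $N+T'$ with probability $e^{-\Omega(N^{0.2})}$. Lemma~\ref{lem:assembly} then produces a module of size $N$ and duration $K+7$.

Put $\phi(N)=\lceil(\log N)^{101}\rceil$. Fix $N_0$ large enough that this conclusion holds and $B_0\le\phi(N)<N$ for all $N\ge N_0$. After increasing $N_0$, we also have
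\[
 N_0\le N\le x^{102}\quad\Longrightarrow\quad\phi(N)\le(\log x)^{102}
\]
for positive $x$. Starting with $x=N$ shows that iteration of $\phi$ enters $[B_0,N_0)$ within $\log^*N$ steps. The slow modules in this finite range have bounded duration. Thus every size $N\ge B_0$ has a module of duration at most
\begin{equation}
 7\log^*N+O(1).
 \label{eq:duration}
\end{equation}

\subsection{Completing the schedule}

\emph{Case $\rho\ge\log n$.}
Use only $n$ phases, and apply Lemma~\ref{lem:assembly} with $N=n$ and $(T',\Lambda')=(0,n)$. By \eqref{eq:depoisson}, the actual network fills these phases except with probability $e\sqrt n\,n^{-5}\le n^{-4}$. All nodes are then scheduled. Equation~\eqref{eq:duration} and $\log^*n\le1+\log^*\rho$ give \eqref{eq:upper-tail}.

\emph{Case $\rho<\log n$.}
Here $s+1>n/\log n$. Put
\[
 B=\max\{B_0,\lceil(100\rho)^5\rceil\},\qquad J=\lfloor n/\Lambda(B)\rfloor.
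\]
Run $J$ modules of size $B$, with an initially silent population bringing the mean to $n$. They take at most $7\log^*\rho+O(1)$ frames and leave at least $s$ phases fresh.

By the Chernoff bound, more than $2JB^{-3}$ modules fail to be full with probability at most $\exp(-JB^{-3}/3)$. Since $B=O(\log^5n)$, this remains $o(n^{-4})$ after conditioning on $n$ nodes. Outside this event, the number of contenders in the actual network is at most
\begin{align*}
 n-JB+2JB^{-2}
 &\le\Lambda(B)+2JB^{0.8}+2JB^{-2}\\
 &\le3nB^{-0.2}\le0.03(s+1).
\end{align*}

One more frame schedules them through shrinking windows, a standard device in batch contention resolution \cite{Bender2005}. Suppose at most $m$ contenders each choose one of $8m$ fresh phases uniformly. The expected number that collide is at most $m/8$. Changing one choice changes this number by at most two. By the bounded differences inequality \cite{McDiarmid1989}, more than $m/2$ remain with probability at most $e^{-9m/128}$.

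Start with $m=\lceil0.03(s+1)\rceil$, replace $m$ by $\lceil m/2\rceil$ after each window, and stop when $m<\sqrt n$. The windows occupy at most $0.48s+O(\log s)\le s/2$ phases. Finish with a sweep of parameter $\lceil\sqrt n\rceil$ through another $\lfloor s/2\rfloor$ fresh phases. The window bounds and \eqref{eq:sweep} give total failure probability $o(n^{-4})$. This proves \eqref{eq:upper-tail} in the second case.

\emph{The mean.}
In both cases, extend each pattern beyond the planned frames by including every slot independently with probability $1/n$. While a contender remains, each frame has an opportunity, and the first one succeeds with probability at least $1/(en)$. The expected number of additional frames is therefore at most $en^2$. They are needed with probability at most $n^{-4}$. Increasing $C$ by one proves \eqref{eq:upper-mean}.

\end{document}
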